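# Optimal Mistake Bounds for Low-Rank Online Multi-modal Distance Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online multi-modal distance metric learning (OMDML) builds a retrieval distance from a stream of triplets by weighting one Mahalanobis metric per feature type. The mistake bound stated for it by Wu et al. has two limitations: (i) it compares only with a single modality, and (ii) it concerns full-rank matrices, although the practical algorithm is low-rank. We give a deterministic algorithm that keeps a matrix of rank at most $r$ per modality and has no other parameter. For feature differences of norm at most one, its number of mistakes satisfies $\mathcal M\le L+\rho\mathcal M+21\Gamma\sqrt{\mathcal M}$ against every combination of metrics of any rank. Here $L$ is the comparator's hinge loss and $\rho$ is at most its trace divided by $r+1$. In the size measure $\Gamma$, the logarithm of the number of modalities multiplies only spectral norms. Among deterministic rank-$r$ learners, the resulting regret is optimal up to a constant factor against the best single modality, and also against combinations when the modalities are sufficiently numerous. We further show that even simple targets need high-rank learners. On data separated with unit margin by a rank-one target of trace $\tau$, rank $r\ge2\tau$ gives $O(\tau^2)$ mistakes, whereas any deterministic learner of rank $r\le\tau/16$ can be forced to make $e^{\tau/(30r)}-1$ mistakes. Finally, we show that the original bound does not hold as printed.

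**Index Terms**—multi-modal retrieval, distance metric learning, online learning, low-rank matrices, mistake bounds

## 1 Introduction

Content-based retrieval depends on a distance that ranks relevant images ahead of irrelevant ones. Images are usually described by several types of features, and feedback arrives sequentially. The OMDML scheme of Wu, Hoi, Zhao, Miao and Liu [1] therefore learns one metric for each of $m$ modalities and weights these metrics by Hedge. Its main theorem states that, after $T$ triplets and with a tuned discount factor,

$$
\mathcal M\le 2\Big(1+\sqrt{\tfrac{\ln m}{T}}\Big)F+2\ln m+2\sqrt{T\ln m},\qquad
F=\min_{U}\frac{\|U-I\|_F^2+2C\,L(U)}{\min(C,1)}. \tag{1}
$$

The minimum is over metrics on a single modality, $L$ is the cumulative hinge loss, and $C>0$ is a parameter.

This statement leaves two matters unresolved: (i) it gives no credit for combining modalities, charges the hinge loss at least four times, and grows with $T$ even on separable data; and (ii) it concerns a full-rank algorithm. A similar result is asserted without proof for the low-rank variant, LOMDML, which is the one that scales.

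This paper determines what a learner of limited rank can guarantee. Throughout, feature differences have norm at most one, and learners are deterministic unless stated otherwise. The contributions are as follows:

- We give a rank-$r$ algorithm whose mistake bound holds against all combinations of metrics and does not depend on $T$ or the dimensions (Theorem 1).
- We determine the minimax regret of rank-$r$ learners against the best single modality, up to a constant factor, jointly in $T$, $m$, $r$ and three norms of the comparator. For combinations we do the same when $m\ge(4T)^4$ (Theorem 2).
- For separable data with a target of bounded rank and trace, we identify regimes in which the optimal number of mistakes is quadratic, exponential or infinite (Theorem 3).
- We show that no deterministic learner that outputs a metric satisfies (1) in general (Proposition 4).

Section 2 discusses earlier work and Section 3 describes the algorithm. Section 4 states the results and Section 5 concludes. All proofs are in the appendices.

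## 2 Related Work

Three lines of research bear on this paper: metric learning, online learning with several feature spaces, and low-rank matrix methods.

### 2.1 Distance Metric Learning

POLA [2] and OASIS [3] have worst-case online guarantees but do not limit the rank. Fixed-rank methods [1], [4] are much cheaper, but we know of no mistake bound for them on adversarial triplets. In the batch setting, accuracy can collapse when the embedding dimension is below that of the ground truth [5]. Theorem 3 exhibits an online obstruction even when the learner's dimension is far above that of the ground truth.

### 2.2 Online Learning with Several Feature Spaces

Bound (1) is modeled on online multiple kernel classification [6], which predicts by a weighted vote of signs. Group-norm methods [7], [8] compete with combinations, with a factor $\ln m$ multiplying the squared sum of the Frobenius norms. Model selection methods [9], [10] compete with the best single space. For a known radius $B$, the selection cost in [10] is of order $\sqrt{BL\ln m}$. None of these methods controls matrix rank.

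Our weight update is the Prod rule [11]. Learning a betting fraction with an inner online learner is due to Cutkosky and Orabona [12] and Cutkosky and Sarlós [13]. At unrestricted rank, Theorem 1 is close in spirit to their reductions. Its main novelty is that the bound survives a hard rank limit, at the optimal price.

### 2.3 Low-Rank Matrix Methods

Our shrinkage step comes from Frequent Directions [14]. In online learning, that sketch has been used to compress a preconditioner [15]. We apply it to the metric itself, under indefinite updates. Randomized rank-one methods achieve small regret for linear rewards [16], [17], most recently with linear memory against oblivious adversaries [17]. Such guarantees do not control ranking mistakes, as Theorem 3(b) shows.

The lower bounds adapt the orthogonality argument for budget Perceptrons [18], a weak form of a theorem on random polytopes [19], and Angluin's approximate fingerprints [20]. The upper bound in Theorem 3(c) reweights a distribution to make its covariance small, in the spirit of [21], [22].

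## 3 Rank-Limited Online Multi-modal Metric Learning

### 3.1 Overview

Each modality holds a weight and a small positive semi-definite (PSD) matrix. After a mistake, the weight is multiplied by one plus the margin that its matrix achieved, so the total weight cannot increase. The matrix then takes a gradient step aimed at increasing its own weight. If this step raises the rank to $r+1$, all positive eigenvalues are lowered equally until one vanishes.

### 3.2 Notation

We write $\langle A,X\rangle=\operatorname{tr}(A^\top X)$, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Eigenvalues are ordered $\sigma_1\ge\sigma_2\ge\cdots$. We also use:

- $n_i$: the dimension of modality $i$, with $n=\max_i n_i$.
- $r\ge1$: the rank limit per modality.
- $\Lambda=1+\ln m$.
- $a_t^{(i)}=p_t^{(i)}-p_t^{+(i)}$ and $b_t^{(i)}=p_t^{(i)}-p_t^{-(i)}$: the differences in modality $i$ for the triplet $(p_t,p_t^+,p_t^-)$.
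- $X_t^{(i)}=b_t^{(i)}b_t^{(i)\top}-a_t^{(i)}a_t^{(i)\top}$.
- $\rho(V)=\frac1{r+1}\sum_{j\le r+1}\sigma_j(V)$ for a PSD matrix $V$ of dimension greater than $r$. In dimension at most $r$, we set $\rho(V)=0$.

We assume $\|a_t^{(i)}\|,\|b_t^{(i)}\|\le1$, so $\|X_t^{(i)}\|_F^2\le2$.

### 3.3 Problem Formulation

A *metric* is a tuple $U=(U^{(1)},\dots,U^{(m)})$ of PSD matrices, with the combination weights absorbed into the blocks. Its margin and cumulative hinge loss are

$$
\langle U,X_t\rangle=\sum_i\langle U^{(i)},X_t^{(i)}\rangle,\qquad
L(U)=\sum_{t=1}^T\max\{0,1-\langle U,X_t\rangle\}.
$$

A *rank-$r$ learner* announces a metric $M_t$ whose blocks have rank at most $r$, and then sees triplet $t$. It makes a mistake if $\langle M_t,X_t\rangle\le0$, and $\mathcal M$ counts the mistakes. Ties must count, since otherwise the zero metric would never err. Comparators may have any rank.

### 3.4 ROMDML Algorithm

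Let $\operatorname{clip}(x)=\min\{1/2,\max\{0,x\}\}$.

**Algorithm 1** ROMDML (rank-limited OMDML)

**Input:** the rank $r$.

For $N=1,2,4,\dots$, run the following epoch.

1. Set $\eta=\Lambda/(4N)$. For every $i$, set $w^{(i)}=1$ and $A^{(i)}=0$.
2. Announce the blocks $\theta^{(i)}A^{(i)}$, where $\theta^{(i)}=w^{(i)}/\sum_jw^{(j)}$.
3. Receive a triplet and compute $g^{(i)}=\langle A^{(i)},X^{(i)}\rangle$.
4. If $\sum_iw^{(i)}g^{(i)}\le0$, do the following for every $i$:
   - Update $w^{(i)}\leftarrow w^{(i)}(1+g^{(i)})$.
   - Diagonalize $Y=A^{(i)}+\eta(1-2g^{(i)})X^{(i)}=\sum_j\sigma_jv_jv_j^\top$.
   - Set $\delta=\max\{0,\sigma_{r+1}\}$, or $\delta=0$ if $n_i\le r$.
   - Update $A^{(i)}\leftarrow\sum_j\operatorname{clip}(\sigma_j-\delta)v_jv_j^\top$.
5. End the epoch after its $N$th mistake. Otherwise return to step 2.

Every $A^{(i)}$ has rank at most $r$ and satisfies $0\preceq A^{(i)}\preceq I/2$. Hence $|g^{(i)}|\le1/2$ and the weights stay positive.

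**Remark on space and time complexity.** Store $A^{(i)}=QSQ^\top$, where $Q$ has $O(r)$ orthonormal columns. An update appends at most two columns to $Q$ and diagonalizes the small matrix $S$. After every $r$ updates, reduce $Q$ to at most $r$ columns at cost $O(nr^2)$. For $r\le n$, the space is $O(mnr)$ and the amortized time per round is $O(m(nr+r^3))$. This matches LOMDML when $r^2\le n$.

## 4 Theoretical Analysis

### 4.1 Mistake Bound

For a metric $U$, define

$$
\rho(U)=\sum_i\rho(U^{(i)})\le\frac{\sum_i\operatorname{tr}U^{(i)}}{r+1},\qquad
\Gamma(U)=\sum_i\sqrt{\|U^{(i)}\|_F^2+\Lambda\|U^{(i)}\|_2^2}.
$$

**Theorem 1.** *For every sequence of triplets with differences of norm at most one, and every metric $U$, Algorithm 1 satisfies*

$$
\mathcal M\le L(U)+\rho(U)\,\mathcal M+21\,\Gamma(U)\sqrt{\mathcal M}. \tag{2}
$$

*If $U$ has a single nonzero block $U^{(i)}$, then (2) also holds with $\Gamma(U)$ replaced by $\big(\|U^{(i)}\|_F^2+\Lambda\|U^{(i)}\|_2\big)^{1/2}$. In either case, if $\rho=\rho(U)<1$, then*

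$$
\mathcal M\le\frac{L(U)}{1-\rho}+\frac{21\,\Gamma\sqrt{L(U)}}{(1-\rho)^{3/2}}+\frac{441\,\Gamma^2}{(1-\rho)^2}. \tag{3}
$$

Table 1 compares the bounds when $L(U)=0$. The factor $\ln m$ moves from Frobenius norms to spectral norms. For instance, it disappears from the order of the bound when each nonzero block is a multiple of a projection of rank at least $\Lambda$.

**TABLE 1.** Order of the mistake bound at zero hinge loss, for $m\ge2$. Here $\tau$ is the total trace of $U$.

| Method | Comparator | Mistakes | Learner's rank |
|---|---|---|---|
| Group norm [7], [8] | combination | $(\sum_i\Vert U^{(i)}\Vert_F)^2\ln m$ | unrestricted |
| Theorem 1 | combination | $(\sum_i\Vert U^{(i)}\Vert_F)^2+(\sum_i\Vert U^{(i)}\Vert_2)^2\ln m$ | any $r\ge2\tau$ |
| Hedge on hinge losses, known radius (cf. [10]) | one modality | $\Vert U\Vert_F^2+\Vert U\Vert_F\ln m$ | unrestricted |
| Theorem 1 | one modality | $\Vert U\Vert_F^2+\Vert U\Vert_2\ln m$ | any $r\ge2\tau$ |

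**Remark.** Bound (1) measures distance from the identity. At full rank, a variant of Algorithm 1 satisfies the single-block bound with $\rho=0$ and $\Gamma^2=\|U^{(i)}-I\|_F^2+1+\Lambda\|U^{(i)}\|_2$; see Appendix A. The leading coefficient of $L$ is then one, and $T$ does not appear. We have not optimized the constants in the other terms.

### 4.2 Optimality

Fix $1\le\lambda\le B$ and $\tau\ge B^2/\lambda$. The last two inequalities reflect the relations $\|V\|_2\le\|V\|_F$ and $\|V\|_F^2\le\|V\|_2\operatorname{tr}V$ for PSD matrices. Let $\mathcal U$ be the set of metrics with

$$
\sum_i\|U^{(i)}\|_2\le\lambda,\qquad\sum_i\|U^{(i)}\|_F\le B,\qquad\sum_i\operatorname{tr}U^{(i)}\le\tau .
$$

Let $\mathcal U_1\subseteq\mathcal U$ consist of those with at most one nonzero block. For either class, the minimax regret $\mathcal R_T$ is the infimum, over deterministic rank-$r$ learners, of the worst-case value of $\mathcal M-\min_UL(U)$. The worst case is over all dimensions and all sequences of length $T$. Put

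$$
\bar\rho=\min\Big\{1,\ \frac{\tau}{r+1},\ \frac{B}{\sqrt{r+1}}\Big\}.
$$

**Theorem 2.** *The following hold with absolute implied constants, and Algorithm 1 attains the upper bounds.*

*(a) For all $T,m,r\ge1$,*
$$
\mathcal R_T(\mathcal U_1)=\Theta\Big(\min\big\{T,\ \bar\rho T+\sqrt{(B^2+\lambda\ln m)T}\big\}\Big).
$$

*(b) If $m\ge(4T)^4$, then*
$$
\mathcal R_T(\mathcal U)=\Theta\Big(\min\big\{T,\ \bar\rho T+B\sqrt T+\lambda\sqrt{T\ln m}\big\}\Big).
$$

*(c) For both classes and every fixed $m$, we have $\mathcal R_T\ge\bar\rho T$ and $\mathcal R_T/T\to\bar\rho$ as $T\to\infty$.*

The three norms thus have separate roles. The Frobenius norm prices the learning of the matrices, the spectral norm prices the search among modalities, and the trace prices the rank limit. The proof of (c) also shows that the coefficient $1/(1-\rho)$ in (3) is exact.

### 4.3 Targets of Low Rank

One might expect rank $k$ to suffice when the target has rank $k$. To test this, take $m=1$ and $\tau\ge1$. Consider all sequences, of any length and dimension, for which some $U$ of rank at most $k$ and trace at most $\tau$ has $L(U)=0$. Let $\mathcal M^*$ be the best worst-case number of mistakes of a deterministic rank-$r$ learner on these sequences.

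**Theorem 3.**

*(a) If $r+1>\tau$, then $\lfloor\tau^2\rfloor\le\mathcal M^*\le882\,\tau^2\big(1-\frac{\tau}{r+1}\big)^{-2}$.*

*(b) If $r+1\le\tau$ and $r<k$, then $\mathcal M^*=\infty$. If moreover $r+1<\tau$, there is an i.i.d. stream of this kind on which every randomized rank-$r$ learner makes $\Omega_{r,\tau}(T)$ expected mistakes.*

*(c) If $k\le r$, then $\mathcal M^*\le e^{19k\tau}$. If moreover $r\le\tau/16$, then $\mathcal M^*\ge e^{k\tau/(30r)}-1$.*

For fixed $k\le r$ and growing $\tau$, we obtain $\mathcal M^*=e^{\Theta(\tau)}$. Even for rank-one targets, a bound polynomial in $\tau$ requires $r=\Omega(\tau/\log\tau)$, while $r\ge2\tau$ suffices. The learner behind the upper bound in (c) is not claimed to be efficient.

The lower bounds hold for every $m$, by setting the other modalities to zero. They apply to LOMDML with any fixed initialization, so that algorithm has no analogue of (1) without a condition on $r$.

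### 4.4 The Original Bound

The Hedge argument of [6] applies to a vote of signs. OMDML instead sums real-valued distances, so a few badly wrong modalities can outweigh many correct ones.

**Proposition 4.** *Let $\lambda\ge4$, $m\ge\lambda$ and $T=\lfloor\frac\lambda4\ln(m/\lambda)\rfloor$. For every deterministic learner, there are $T$ triplets on one-dimensional modalities such that the learner errs on all of them, while the scalar $\lambda$ on one modality has zero hinge loss. For OMDML, none of these mistakes is a tie.*

Take $m=\lceil\lambda e^{\lambda^2}\rceil$ and fix $C$. Then $\mathcal M=T=\Theta(\lambda^3)$ and $F=O(\lambda^2)$, so the right side of (1) is $O(\lambda^{5/2})$. The version in [1] with a fixed discount factor gives $O(\lambda^2)$. Both therefore fail for large $\lambda$, even under the convention of [1] that ties are not mistakes. The term $\Lambda\|U^{(i)}\|_2$ in Theorem 1 is the necessary correction.

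## 5 Conclusions

We gave a low-rank multi-modal metric learner with a mistake bound against all combinations of metrics. Its regret is optimal among deterministic rank-$r$ learners against the best single modality, and against combinations when $m\ge(4T)^4$. Two gaps remain. The lower bound for combinations is not established for smaller $m$, and the exponents $k\tau/r$ and $k\tau$ in Theorem 3(c) differ when $r$ grows. We have not evaluated the algorithm experimentally.

## Appendix A: Proof of Theorem 1

Fix an epoch with budget $N$ and number its mistake rounds $t=1,\dots,s$, where $s\le N$. Fix a modality and omit its superscript.

**Lemma 5.** *Let $U\succeq0$ be nonzero, let $\lambda=\|U\|_2$, and let $y_t\le\langle U,X_t\rangle$ be real numbers. Then*

$$
\sum_ty_t\le\rho(U)s+2\sqrt{3\Lambda\sum_ty_t^2+6N\|U\|_F^2}+6\lambda\Lambda .
$$

*Proof.* Write $c_t=1-2g_t\in[0,2]$, $\psi(x)=x-x^2$ and $\mathcal K=\{A:0\preceq A\preceq I/2\}$.

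*Weights.* The total weight starts at $m$ and never increases, so $\prod_t(1+g_t)\le m$. Since $\ln(1+x)\ge\psi(x)$ for $x\ge-1/2$,

$$
\sum_t\psi(g_t)\le\ln m. \tag{4}
$$

*Shrinkage.* We have $Y_t\preceq A_t+\eta c_tb_tb_t^\top$, and the right side is PSD of rank at most $r+1$. By Weyl monotonicity, $Y_t$ has at most $r+1$ positive eigenvalues, whose sum is at most $\operatorname{tr}A_t+\eta c_t$. Hence

$$
\operatorname{tr}A_{t+1}\le\operatorname{tr}A_t+\eta c_t-(r+1)\delta_t .
$$

Since $A_1=0$ and $A_{s+1}\succeq0$, summing gives

$$
(r+1)\sum_t\delta_t\le\eta\sum_tc_t. \tag{5}
$$

*Gradient steps.* If $\delta_t>0$, let $P_t$ project onto the top $r+1$ eigenvectors of $Y_t$. Otherwise let $P_t=0$. Then $A_{t+1}$ is the Frobenius projection of $Y_t-\delta_tP_t$ onto $\mathcal K$.

Let $V\in\mathcal K$. We have $\langle P_t,Y_t\rangle\ge(r+1)\delta_t$, and Ky Fan's inequality gives $\langle P_t,V\rangle\le(r+1)\rho(V)$. Therefore

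$$
\begin{aligned}
\|A_{t+1}-V\|_F^2&\le\|Y_t-V\|_F^2-2\delta_t\langle P_t,Y_t-V\rangle+(r+1)\delta_t^2\\
&\le\|A_t-V\|_F^2-2\eta c_t\langle X_t,V-A_t\rangle+8\eta^2+2(r+1)\delta_t\rho(V).
\end{aligned}
$$

Summing over $t$, and using (5) and $\eta=\Lambda/(4N)$, we get

$$
\sum_tc_t\langle X_t,V-A_t\rangle\le\frac{2N\|V\|_F^2}{\Lambda}+\Lambda+\rho(V)\sum_tc_t. \tag{6}
$$

For $V=0$ this reads $\sum_t(2g_t^2-g_t)\le\Lambda$. It follows that

$$
\sum_tc_t\le s+2\Lambda. \tag{7}
$$

*Combining the estimates.* Take $V=\alpha U$ with $0<\alpha\le1/(2\lambda)$, so that $V\in\mathcal K$ and $\rho(V)\le1/2$. Since $\psi$ is concave and $\psi'(g_t)=c_t\ge0$,

$$
\psi(\alpha y_t)\le\psi(g_t)+c_t\langle X_t,V-A_t\rangle .
$$

Sum over $t$, apply (4), (6) and (7), and divide by $\alpha$:

$$
\sum_ty_t\le\rho(U)s+\alpha Z+\frac{3\Lambda}{\alpha},\qquad Z=\sum_ty_t^2+\frac{2N\|U\|_F^2}{\Lambda}.
$$

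The choice $\alpha=\min\{\sqrt{3\Lambda/Z},\,1/(2\lambda)\}$ proves the lemma. ∎

**Proof of Theorem 1.** We first show that every epoch satisfies

$$
\sum_{t=1}^s\min\{1,\langle U,X_t\rangle\}\le\rho(U)s+6\Gamma\sqrt N. \tag{8}
$$

*General $U$.* Consider a nonzero block. Put $\lambda_i=\|U^{(i)}\|_2$, $\Gamma_i^2=\|U^{(i)}\|_F^2+\Lambda\lambda_i^2$ and $y_t=\langle U^{(i)},X_t^{(i)}\rangle$, so that $|y_t|\le\lambda_i$.

If $N<36\Lambda$, then $\sum_ty_t\le\lambda_iN\le6\Gamma_i\sqrt N$. Otherwise $6\lambda_i\Lambda\le\Gamma_i\sqrt N$, and Lemma 5 gives

$$
\sum_ty_t\le\rho(U^{(i)})s+(2\sqrt6+1)\Gamma_i\sqrt N .
$$

Since $2\sqrt6+1<6$, summing over the blocks proves (8).

*A single block.* Put $\lambda=\|U^{(i)}\|_2$, $\Gamma^2=\|U^{(i)}\|_F^2+\Lambda\lambda$ and $y_t=\min\{1,\langle U,X_t\rangle\}$. Inequality (8) is immediate if $\sum_ty_t\le0$ or $N<36\Gamma^2$.

Otherwise $\sum_t|y_t|\le2\sum_t\max\{y_t,0\}\le2N$, so $\sum_ty_t^2\le2\lambda N$. Also $6\lambda\Lambda\le6\Gamma^2\le\Gamma\sqrt N$. Lemma 5 again gives (8).

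*Summing over epochs.* The left side of (8) is $s$ minus the hinge loss on these $s$ rounds. If the last epoch containing a mistake has budget $2^J$, then $\mathcal M\ge2^J$. Hence

$$
\sum_{j\le J}2^{j/2}\le\frac{\sqrt{\mathcal M}}{1-2^{-1/2}}<3.5\sqrt{\mathcal M},
$$

which proves (2). Finally, $x\le u+v\sqrt x$ with $u,v\ge0$ implies $x\le u+v\sqrt u+v^2$. This gives (3). ∎

**The full-rank variant.** Represent $A=D+\zeta I$ by the pair $(D,\zeta)$, starting from $(0,0)$. After a mistake, add $\eta c_t(X_t,\operatorname{tr}X_t)$ to the pair and project onto the closed convex set $\{(D,\zeta):D+\zeta I\in\mathcal K\}$. No shrinkage is used. We have

$$
\|X_t\|_F^2+(\operatorname{tr}X_t)^2\le\|a_t\|^4+\|b_t\|^4+(\|b_t\|^2-\|a_t\|^2)^2\le2 .
$$

Thus (6) holds with $\rho=0$ and with the squared norm of the pair in place of $\|V\|_F^2$. The comparator $\alpha U$ is represented by $\alpha(U-I,1)$, and the rest of the proof is unchanged.

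## Appendix B: Proof of Theorem 2

For $U\in\mathcal U$, we have $\rho(U)\le\min\{\tau/(r+1),B/\sqrt{r+1}\}$ and $\Gamma(U)\le B+\lambda\sqrt\Lambda$. On $\mathcal U_1$ we may take $\Gamma^2\le B^2+\lambda\Lambda$. The upper bounds follow from (2), $\mathcal M\le T$ and $\lambda\le B$.

For the lower bounds we give four adversaries, each forcing $\mathcal M=T$. Unused modalities receive $a=b=0$. The first three adversaries use comparators in $\mathcal U_1$.

**B.1 The rank term.** Use one modality of dimension $r+1$. Let $a_t=0$, and let $b_t$ be a unit vector in the kernel of the learner's matrix. The comparator $\bar\rho I$ belongs to $\mathcal U_1$ and has loss $(1-\bar\rho)T$. Thus $\mathcal R_T\ge\bar\rho T$, which together with the upper bound proves (c).

**B.2 The Frobenius term.** Let $q=\lfloor B^2/\lambda^2\rfloor$ and $d=\lceil T/q\rceil$. Take orthonormal vectors $e_{j,l}$ for $1\le j\le q$ and $0\le l\le d$. Each round uses a new pair $(j,l)$ with $l\ge1$, and presents

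$$
b=\frac{e_{j,0}+\epsilon_{j,l}e_{j,l}}{\sqrt2},\qquad a=\frac{e_{j,0}-\epsilon_{j,l}e_{j,l}}{\sqrt2}.
$$

Changing the sign $\epsilon_{j,l}\in\{\pm1\}$ negates $X$, so one choice forces a mistake. Set unused signs to one, and define

$$
u_j=\frac1{\sqrt2}\Big(e_{j,0}+\frac1{\sqrt d}\sum_{l\ge1}\epsilon_{j,l}e_{j,l}\Big),\qquad U=\lambda\sum_ju_ju_j^\top .
$$

The vectors $u_j$ are orthonormal, so $\|U\|_2=\lambda$, $\|U\|_F^2=q\lambda^2\le B^2$ and $\operatorname{tr}U=q\lambda\le\tau$. Every margin of $U$ equals $\lambda/\sqrt d$.

If $T\le q$, then $d=1$ and the loss is zero. Otherwise $d\le2T/q$, and $q\ge B^2/(2\lambda^2)$. In both cases $\mathcal R_T\ge\min\{T,B\sqrt T/2\}$.

**B.3 Selecting a modality.** Suppose $\Lambda'=\ln(m/(4\lambda))>0$. Use one-dimensional modalities. Each $X^{(i)}$ can then be any number in $[-1,1]$, and the learner's metric is a vector $\theta\ge0$.

The adversary presents $X^{(i)}=y_i/\lambda$ with $y_i\in[-\lambda,1]$. The comparator $\lambda$ on modality $i$ loses $1-y_i$. If $G_i$ is the running sum of the $y_i$, the regret is therefore at least $\max_iG_i$. Define

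$$
\kappa=\min\Big\{\frac1\lambda,\sqrt{\frac{\Lambda'}{\lambda T}}\Big\},\qquad\Phi=\sum_ie^{\kappa G_i},\qquad\pi_i=\frac{e^{\kappa G_i}}{\Phi}.
$$

While $\max_i\pi_i\le1/(4\lambda)$, let $z$ be a vertex maximizing $\theta\cdot z$ over the polytope

$$
\{z\in[0,1]^m:\pi\cdot z=1/(\lambda+1)\},
$$

and put $y_i=1-(\lambda+1)z_i$. The constant vector $1/(\lambda+1)$ is feasible, so $\theta\cdot y\le0$ and the learner errs. Also $\pi\cdot y=0$. A vertex has at most one fractional coordinate, so

$$
\sum_i\pi_iy_i^2\ge\lambda^2\Big(\frac1{\lambda+1}-\frac1{4\lambda}\Big)\ge\frac\lambda4 .
$$

Since $e^x\ge1+x+x^2/3$ for $x\ge-1$, the potential $\Phi$ grows by a factor of at least $1+\kappa^2\lambda/12\ge e^{\kappa^2\lambda/13}$.

If this continues for $T$ rounds, then $\max_iG_i\ge\kappa\lambda T/13$. Otherwise, at some time $e^{\kappa G_i}>\Phi/(4\lambda)\ge m/(4\lambda)$ for some $i$, and so $G_i\ge\Lambda'/\kappa\ge\sqrt{\lambda T\Lambda'}$. The adversary then presents $X=0$ in the remaining rounds. Either way,

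$$
\mathcal R_T\ge\tfrac1{13}\min\{T,\sqrt{\lambda T\Lambda'}\}.
$$

For every $m$ we have $\lambda\ln m\le\lambda\max\{\Lambda',0\}+2B^2$. Taking the best of B.1–B.3 proves (a).

**B.4 Combining modalities.** Let $m\ge(4T)^4$ and $\gamma^2=\min\{1,\ln m/(4T)\}$, so that $\gamma^2\ge1/T$. Draw independent uniform signs $\xi_{t,i}$ for $t\le T$ and $i\le m$. Form $T+1$ disjoint batches of modalities, each of size $h=\lfloor m/(T+1)\rfloor\ge m/(4T)$.

For $\epsilon\in\{\pm1\}^T$, put $\omega_i=\prod_t(1+\gamma\epsilon_t\xi_{t,i})\ge0$. Then

$$
\mathbb E\omega_i=1,\qquad\mathbb E[\omega_i\epsilon_t\xi_{t,i}]=\gamma,\qquad\mathbb E\omega_i^2=(1+\gamma^2)^T\le m^{1/4}.
$$

Call a batch *good for* $\epsilon$ if its average of $\omega_i$ is at most $4$ and, for every $t$, its average of $\omega_i\epsilon_t\xi_{t,i}$ is at least $\gamma/2$. By the Markov and Chebyshev inequalities, a batch fails with probability at most

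$$
\frac14+\frac{4Tm^{1/4}}{h\gamma^2}\le\frac14+\frac{16T^3}{m^{3/4}}\le\frac12 .
$$

The batches are independent and $2^T2^{-(T+1)}<1$. Hence some choice of $\xi$ has a good batch for every $\epsilon$.

Fix this choice. On one-dimensional modalities, present $X_t^{(i)}=\epsilon_t\xi_{t,i}$, choosing $\epsilon_t$ to force a mistake. Set $U^{(i)}=\lambda\omega_i/(4h)$ on a good batch, and zero elsewhere. Then $U\in\mathcal U$ and every margin is at least $\lambda\gamma/8$. Thus

$$
\mathcal R_T(\mathcal U)\ge\tfrac1{16}\min\{T,\lambda\sqrt{T\ln m}\}.
$$

Together with B.1 and B.2, this proves (b). ∎

## Appendix C: Proof of Theorem 3

**Part (a).** Apply (3) with $L=0$, $\Gamma^2\le2\tau^2$ and $\rho\le\tau/(r+1)$. For the lower bound, use B.2 with $\lambda=B=\tau$ and $T=\lfloor\tau^2\rfloor$. Its comparator has rank one and zero loss.

**Part (b).** The adversary of B.1 forces a mistake in every round, while $I_{r+1}$ has zero loss.

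For randomized learners, let $\kappa=\tau/(r+1)>1$. In $\mathbb R^{r+1}$, draw $b$ and $a$ independently and uniformly from the spheres of radii $1$ and $\sqrt{1-1/\kappa}$. The target $\kappa I$ always has margin one.

Let $z$ be a unit vector in the kernel of the learner's matrix $M$, and let $v$ be a top unit eigenvector. Then

$$
\langle M,X\rangle\le\|M\|_2\big(1-(b^\top z)^2-(a^\top v)^2\big).
$$

The right side is nonpositive with positive probability. By rotation invariance, this probability has a positive lower bound depending only on $r$ and $\tau$.

**Part (c), lower bound.** Work in dimension $n=\lfloor\tau/2\rfloor$, so that $n\ge8r$ and $n\ge7\tau/16$. Given the learner's matrix $M$, let $v$ be a top unit eigenvector and let $M_{ll}$ be a smallest diagonal entry. Present $b=e_l$ and $a=\sqrt{r/n}\,v$. The learner errs, because

$$
b^\top Mb\le\frac{\operatorname{tr}M}{n}\le\frac rn\|M\|_2=a^\top Ma .
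$$

This defines a fixed sequence of triplets, without reference to any target.

Now draw independent uniform $\xi_1,\dots,\xi_k\in\{\pm1\}^n$, and put $U=\frac2k\sum_j\xi_j\xi_j^\top$. This matrix has rank at most $k$ and trace $2n\le\tau$. Its margin on the above triplet is

$$
2-\frac{2r}{kn}\sum_j(\xi_j^\top v)^2 .
$$

With $g$ a standard Gaussian variable,

$$
\mathbb Ee^{(\xi_j^\top v)^2/4}=\mathbb Ee^{g\,\xi_j^\top v/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2 .
$$

By Markov's inequality, the margin is below one with probability at most

$$
2^{k/2}e^{-kn/(8r)}\le e^{-kn/(13r)}\le e^{-k\tau/(30r)} .
$$

For every $T<e^{k\tau/(30r)}$, a union bound yields a target with zero loss on the first $T$ triplets.

**Part (c), upper bound.** Write targets as $W^\top W$, where $W\in\mathbb R^{k\times n}$ and $\|W\|_F^2\le\tau$. Regard $W$ also as a vector in $\mathbb R^{kn}$. Let $\mathcal V_t$ be the nonempty compact set of such $W$ with margin at least one on all triplets before round $t$.

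Define a continuous map into the Hilbert space $\bigoplus_{j\ge0}(\mathbb R^{kn})^{\otimes j}$ by

$$
\phi(W)=\bigoplus_{j\ge0}(2\sqrt\tau)^{-j}W^{\otimes j},\qquad\|\phi(W)\|^2\le\tfrac43 .
$$

The means $\mathbb E_\mu\phi$ of probability measures $\mu$ on $\mathcal V_t$ form a compact convex set. Let $z_t=\mathbb E_{\mu_t}\phi$ be its point of least norm. These sets are nested, so $\|z_{t+1}\|^2\ge\|z_t\|^2+\|z_{t+1}-z_t\|^2$. Hence

$$
\sum_t\|z_{t+1}-z_t\|^2\le\tfrac43. \tag{9}
$$

In round $t$, choose $\Theta$ to maximize

$$
\ln\mathbb E_{\mu_t}e^{\langle\Theta,W\rangle}-\frac{\|\Theta\|_F^2}{4k}.
$$

A maximizer exists because the first term grows at most linearly. Let $\nu$ have density proportional to $e^{\langle\Theta,W\rangle}$ with respect to $\mu_t$, and let $\bar W$ be its mean. The first- and second-order optimality conditions give

$$
\Theta=2k\bar W,\qquad\operatorname{Cov}_\nu(W)\preceq\frac{I}{2k}.
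$$

In particular, $\|\Theta\|_F\le2k\sqrt\tau$. The learner announces $\bar W^\top\bar W$, which has rank at most $k\le r$.

If it errs, then applying the covariance bound to each of the $k$ rows gives

$$
\mathbb E_\nu\langle W^\top W,X_t\rangle\le\langle\bar W^\top\bar W,X_t\rangle+\mathbb E_\nu\|(W-\bar W)b_t\|^2\le\tfrac12 .
$$

Consequently, the function

$$
f(W)=e^{\langle\Theta,W\rangle}\big(\langle W^\top W,X_t\rangle-\tfrac12\big)
$$

satisfies $\mathbb E_{\mu_t}f\le0$, while $f\ge\frac12e^{-2k\tau}$ on $\mathcal V_{t+1}$.

The quadratic form $\langle W^\top W,X_t\rangle$ has coefficient matrix $I_k\otimes X_t$, whose Frobenius norm is at most $\sqrt{2k}$. Expanding the exponential therefore gives $f(W)=\langle H,\phi(W)\rangle$, where by the triangle inequality

$$
\|H\|\le e^{2\sqrt\tau\|\Theta\|_F}\big(4\tau\sqrt{2k}+\tfrac12\big)\le6.5\,k\tau\,e^{4k\tau}.
$$

Since $\langle H,z_{t+1}-z_t\rangle\ge\frac12e^{-2k\tau}$, every mistake forces $\|z_{t+1}-z_t\|\ge e^{-6k\tau}/(13k\tau)$. By (9) and $k\tau\ge1$,

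$$
\mathcal M\le\tfrac43(13k\tau)^2e^{12k\tau}\le e^{19k\tau}. \qquad ∎
$$

## Appendix D: Proof of Proposition 4

Let $S_1=\{1,\dots,m\}$. In round $t$, write the learner's metric as a vector $\theta\ge0$, and let $\theta(S)=\sum_{i\in S}\theta_i$. Let $H_t$ consist of the $\lceil|S_t|/\lambda\rceil$ heaviest elements of $S_t$, and put $S_{t+1}=S_t\setminus H_t$. Present $X^{(i)}=1/\lambda$ on $S_{t+1}$ and $X^{(i)}=-1$ elsewhere.

Since $\theta(H_t)\ge\theta(S_t)/\lambda$, the learner's margin is at most

$$
\frac{\theta(S_t)-\theta(H_t)}{\lambda}-\theta(H_t)\le-\frac{\theta(H_t)}{\lambda}\le0 .
$$

While $|S_t|\ge\lambda$, we have $|S_{t+1}|\ge(1-2/\lambda)|S_t|\ge e^{-4/\lambda}|S_t|$. By induction, $|S_t|\ge\lambda$ for all $t\le T+1$. The scalar $\lambda$ on any modality in $S_{T+1}$ has margin one in every round.

In OMDML, each matrix starts at $1$, and a modality in $S_t$ has seen only positive values of $X^{(i)}$. Its matrix has therefore never decreased, and its Hedge weight is positive. Thus $\theta(H_t)>0$, and every margin of OMDML is strictly negative. ∎
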